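# Retrained Attackers: Limits on Confident Guessing Curves for Markov Models and PCFGs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Confident Monte Carlo bounds the guessing numbers and guessing curve of a fixed password model. An attacker, however, trains a model of their own. We ask what a defender can certify when both parties run the same training algorithm on independent sets of $n$ passwords from one unknown distribution. We study Markov models and unambiguous PCFGs trained by counting, with guesses taken from a finite set of passwords that have derivations of at most $L$ rules.**

**First, we exhibit a barrier that survives full model access and unlimited computation. If the guess set has room for a small planted grammar, a valid upper bound on the attacker's guessing number at probability $q\le 1/n$ must exceed $1/(nq)$ with high probability. In one example, one training run cracks 98% of users with its first guess and the other cracks almost nobody in exponentially many guesses. Second, we show that this is essentially the only barrier. After a factor $e^{\eta}$ of slack in the threshold and in the bound, guessing numbers transfer between the two models with additive error $\tilde O(L^3/(n\eta^2 q))$, and cracked fractions with additive error $\tilde O(L^2/(n\eta^2))$. Neither bound depends on the number of parameters. For cracked fractions at a given threshold, the optimal joint slack is $\tilde\Theta((L^2/n)^{1/3})$. Third, these guarantees survive additive smoothing, but can fail for all large $n$ under interpolation with the uniform distribution.**

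***Index Terms*—Password Cracking Models, Guessing Curves, Lower Bounds, Concentration Bounds, Smoothing**

## 1. Introduction

A defender who wants to measure password strength typically trains a model on leaked passwords and asks how many guesses the model needs. Dell'Amico and Filippone [2] estimate this number by sampling. Liu, Blocki and Bai [1] add confidence bounds: with $k$ samples they determine the guessing number of a password of probability $q$ to within $O(1/(q\sqrt k))$, and they turn such bounds into a band around the guessing curve. They also show that every blackbox method must be inaccurate on some rare passwords. This leaves the hope that a method which inspects the model could do much better.

The bounds of [1] account for sampling from the model and for sampling the test set. The training set is held fixed. Yet the conclusions one wants, such as that a policy protects users from a Markov attacker, concern a model trained on somebody else's data. Even if those data come from the same distribution, the two models can be very different. For a high-order Markov model their supports can be disjoint.

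We therefore ask two questions. Does a confidence band for the defender's model say anything about the attacker's model? If it does, how narrow can the band be made?

### 1.1. Contributions

Throughout, the two training sets are independent samples of size $n$ from the same distribution. The models are the count-based models of Section 2, and guesses come from a finite set $\mathcal X$ of passwords with derivations of at most $L$ rules. The notation $\tilde O$ hides logarithms of $n$, $L$, the inverse failure probability and the number of grammar rules.

First, we prove a lower bound for arbitrary defenders (Section 3). Suppose that $\mathcal X$ has room for a planted family of passwords with $O(\log(1/q))$ rules each. Then on *every* distribution that avoids this family, a valid upper bound on the attacker's guessing number at $q\le1/n$ exceeds $1/(nq)$ with high probability. We also give a distribution on which two training runs produce guessing curves that are exponentially far apart.

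Second, we prove a transfer theorem that matches this floor up to factors polynomial in $L$ and logarithmic terms, given a constant-factor shift of the threshold (Section 4). It makes no assumption on the shape of the password distribution or on the fit of the model. Its error term for cracked fractions is optimal up to logarithms in a range of parameters that yields a cube-root law. The theorem converts the bands of [1] into bands for the attacker's model, and $k=n$ Monte Carlo samples are enough to reach its accuracy (Section 5).

Third, Appendix A.2 of [1] asks how smoothing affects rigorous analysis. For transfer between training sets, the answer depends on the method (Section 6). Additive smoothing preserves our guarantees. Interpolation with the uniform distribution can destroy them however large $n$ is.

Our results do not cover neural models or attackers with more data than the defender. The constant in the main theorem is large, and we report no experiments.

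### 1.2. Related Work

**Password Strength Estimation.** The closest work is [1], whose framework we use to pass from thresholds to curves. Our planted families adapt its idea of hiding many passwords in a small probability mass. Blocki and Liu [3] bound the curve of an attacker who knows the distribution exactly, and their bounds separate once the budget passes roughly the sample size. Ma et al. [4] introduced probability-threshold curves and compared smoothing methods.

**Dependence on Training Data.** Parish et al. [6] measure this dependence experimentally, and Murray and Malone [7] study how well one sample guesses another. Su et al. [8] study how many samples a Markov model or PCFG needs to converge to a target of the same kind. Our bounds apply long before convergence, and to arbitrary targets. For a model that simply lists its training passwords, related concentration bounds are due to McAllester and Schapire [9] and Drukh and Mansour [10]. We know of no earlier bounds of this kind for general Markov models or PCFGs.

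**Techniques.** Relative-frequency grammars are known to reproduce their training counts in expectation (see [11]), and Lemma 1 is a version of that fact. Our main proof combines two ideas in one supermartingale: a sliding threshold, in the spirit of Maurey's infimum convolution [13], and a concave power, in the spirit of bounds for read-$k$ families [14].

## 2. Background

**Count-Based Models.** Fix a finite unambiguous context-free grammar with start symbol $v_0$. A rule $r$ has left side $v(r)$, and its right side contains $o_{rv}$ copies of the nonterminal $v$. A *feature* $j$ is a rule or a nonterminal, and $c_j(x)$ is the number of times it occurs in the derivation of $x$. The finite set $\mathcal X$ consists of words whose derivations use at most $L$ rules. Hence, for $x\in\mathcal X$,
$$c_j(x)\le L,\qquad \textstyle\sum_j c_j(x)\le 2L .$$

Fix pseudo-counts $a_r\ge0$ and put $a_v=\sum_{r:v(r)=v}a_r$. Training on a list $A$ of $n$ passwords gives
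$$N_j(A)=a_j+\sum_{z\in A}c_j(z),\qquad p_A(x)=\prod_{r:\,c_r(x)>0}\Big(\frac{N_r(A)}{N_{v(r)}(A)}\Big)^{c_r(x)},$$
where $0/0=0$. We require the pseudo-counts to be *balanced*, meaning that $\sum_r a_ro_{rv}\le a_v$ for every $v$. Unsmoothed training is balanced.

A Markov model of any order with an end symbol has this form. Its nonterminals are the contexts, and a password of length $\ell$ uses $\ell+1$ rules. The PCFG of Weir et al. [5] also has this form, with one rule for the base structure and one for each segment.

**Guessing Numbers and Curves.** Let $\mathcal P$ be an unknown distribution on $\mathcal X$. The defender trains on $A\leftarrow\mathcal P^n$ and the attacker on an independent $A'\leftarrow\mathcal P^n$. Define
$$G_A(q)=|\{x\in\mathcal X:p_A(x)\ge q\}|,\qquad F_A(q)=\Pr_{y\leftarrow\mathcal P}[p_A(y)\ge q].$$
Thus $G_A$ is the inclusive guessing number of [1]. A model guesses the elements of $\mathcal X$ of positive probability in decreasing order of probability, with ties broken arbitrarily. Let $\lambda_{A,B}$ be the $\mathcal P$-mass of its first $B$ guesses. Then
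$$B\ge G_A(q)\Rightarrow\lambda_{A,B}\ge F_A(q),\qquad B\le G_A(q)\Rightarrow\lambda_{A,B}\le F_A(q).\tag{1}$$

**Lemma 1.** *For every $A$ and every feature $j$, we have $\sum_x p_A(x)\le1$ and $\sum_xp_A(x)c_j(x)\le N_j(A)/n$. The sums range over all words of the grammar.*

*Proof.* Grow a random derivation tree with the trained rule probabilities. The tree of $x$ appears with probability $p_A(x)$, which gives the first claim. Counting nodes in the training derivations and using balance gives
$$N_v\ge n\mathbf 1[v=v_0]+\textstyle\sum_rN_ro_{rv}.$$
Let $\phi_t(v)$ be the expected number of nodes labelled $v$ at depth less than $t$. Then $\phi_0=0$ and
$$\phi_{t+1}(v)=\mathbf 1[v=v_0]+\sum_r\phi_t(v(r))\frac{N_r}{N_{v(r)}}o_{rv}.$$
By induction $\phi_t(v)\le N_v/n$ for all $t$. Rule $r$ is therefore used at most $N_r/n$ times in expectation. ∎

## 3. Limitations of Any Confidence Bound

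Our examples work for both the unsmoothed bigram model and the unsmoothed PCFG. A *family of size $m$* is a set of passwords $y(w)$, $w\in\{0,1\}^m$, built as follows.

- For the bigram model, $y(w)=\mathsf s_1\mathsf b_{1,w_1}\cdots\mathsf s_m\mathsf b_{m,w_m}$, using $3m$ distinct letters.
- For the PCFG, fix a run length $\ell$. Then $y(w)$ consists of $m$ blocks, and block $t$ is $\ell$ copies of `a` followed by $\ell$ copies of the digit $w_t$.

In both cases a derivation has $2m+1$ rules. Another password *avoids* the family if it uses none of these letters (bigram), or has no letter or digit segment of length $\ell$ (PCFG). Different families always avoid each other.

Suppose that $A$ contains $n_0$ copies of $y(0^m)$ and $n_1$ copies of $y(1^m)$, with $n_0+n_1>0$, and that its other entries avoid the family. Then
$$p_A(y(w))=\frac{n_0+n_1}{n}\prod_{t=1}^m\frac{n_{w_t}}{n_0+n_1}.\tag{2}$$

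To *plant* two passwords outside the support of $\mathcal P$, scale $\mathcal P$ by $1-1/n$ and give each of them mass $1/(2n)$. Let $\mathsf E$ be the event that $A$ contains neither of them and $A'$ contains each exactly once.

**Lemma 2.** *If $n\ge10$, then $\Pr[\mathsf E]\ge1/32$ under the planted distribution. Given $\mathsf E$, all other entries of $A$ and $A'$ are independent samples from $\mathcal P$.*

*Proof.* We have $\Pr[\mathsf E]=(1-1/n)^n\cdot\frac14(1-1/n)^{n-1}\ge0.9^{10}/(4e)>1/32$. The second claim follows from the independence of the entries. ∎

### 3.1. Error on Guessing Number

**Theorem 1.** *Let $n\ge10$ and $0<q\le1/n$, and let $\mathcal X$ contain a family $z$ of size $h=\lfloor\log_2(2/(nq))\rfloor$. Let $U$ be any randomized function of $A$ such that $\Pr[G_{A'}(q)>U(A)]\le\delta$ for every distribution on $\mathcal X$. Then for every $\mathcal P$ whose support avoids the family,*
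$$\Pr_{A\leftarrow\mathcal P^n}\big[U(A)>1/(nq)\big]\ge1-32\delta .$$

*Proof.* Plant $z(0^h)$ and $z(1^h)$ in $\mathcal P$. On $\mathsf E$, equation (2) gives every $z(w)$ probability $2^{1-h}/n\ge q$ in the attacker's model. Hence $G_{A'}(q)\ge2^h>1/(nq)$. Given $\mathsf E$, the list $A$ has law $\mathcal P^n$. Validity of $U$ for the planted distribution now gives $\delta\ge\frac1{32}\Pr_{A\leftarrow\mathcal P^n}[U(A)\le1/(nq)]$. ∎

The function $U$ may enumerate the defender's entire model. No improvement in estimation can remove this floor.

### 3.2. Error on Guessing Curve

**Theorem 2.** *Let $n$ be sufficiently large and let $1.005^m\ge2n$. For each of the two model classes there are $\mathcal X$ and $\mathcal P$, with $L=2m+1$, such that with probability at least $1/40$,*
$$\lambda_{A,1}\ge0.98\qquad\text{and}\qquad\lambda_{A',B}\le1/n\ \text{ for all }B\le1.005^m/(2n).$$

*Proof.* **The Distribution:** Let $\mathcal X$ consist of a family $y$ of size $m$ and a family $z$ of size $h=\lfloor\log_2(1.005^m/n)\rfloor$. Give mass $0.99$ to $y(0^m)$ and $0.01$ to $y(1^m)$, and then plant $z(0^h)$ and $z(1^h)$. With probability at least $1/40$, the event $\mathsf E$ occurs and the share of $y(0^m)$ among the $y$-entries of each list lies in $(1/2,0.995]$.

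**The Defender's Curve:** The first guess is $y(0^m)$, whose mass is $0.99(1-1/n)$.

**The Attacker's Curve:** Every $y(w)$ has probability at most $0.995^m$. Every $z(w)$ has probability $2^{1-h}/n>0.995^m$. So the first $2^h>1.005^m/(2n)$ guesses lie in the family $z$, whose mass is $1/n$. ∎

The opposite outcome is equally likely. In that case the defender correctly certifies that its own model cracks almost nobody, while the attacker cracks almost everybody with one guess.

## 4. Theoretical Bounds Across Training Sets

### 4.1. A Bound with Explicit Constants

**Theorem 3.** *For all $q,\eta\in(0,1)$ and $\epsilon>0$,*
$$\Pr\big[G_{A'}(q)\le G_A((1-\eta)q)+\epsilon/q\big]\ge1-\exp\big(-n\eta^2\epsilon^2/(4L^2)\big).$$
*This also holds if $G$ counts all words of the grammar, with no limit on their length.*

*Proof.* Let
$$\Phi(A)=\eta^{-1}\textstyle\sum_x\big[\min(p_A(x),q)-\min(p_A(x),(1-\eta)q)\big].$$
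Then $qG_A(q)\le\Phi(A)\le qG_A((1-\eta)q)$.

Form $\tilde A$ by replacing one entry $z$ of $A$ with $\tilde z$. The probability of a rule $r$ with $N_r(A)>0$ falls by a fraction at most $g_r=c_r(z)/N_r(A)+c_{v(r)}(\tilde z)/N_{v(r)}(A)$. By Lemma 1,
$$\sum_x(p_A(x)-p_{\tilde A}(x))_+\le\sum_xp_A(x)\sum_rc_r(x)g_r\le\frac1n\sum_rN_r(A)g_r\le\frac{2L}n .$$
So one replacement changes $\Phi$ by at most $c=2L/(n\eta)$. The difference $\Phi(A')-\Phi(A)$ has mean zero and depends on $2n$ independent entries. By McDiarmid's inequality [12], it exceeds $\epsilon$ with probability at most $\exp(-2\epsilon^2/(2nc^2))$. ∎

### 4.2. A Tighter Bound for Rare Passwords

Theorem 3 has error of order $1/(q\sqrt n)$, far above the floor of Theorem 1. It also says nothing about cracked fractions. Our main theorem addresses both points.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $q,\eta\in(0,1]$, $\delta\in(0,1/2]$ and $\Lambda=\ln(nL/\delta)$. For every model as in Section 2 and every $\mathcal P$ on $\mathcal X$, with probability at least $1-\delta$,*
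$$F_{A'}(q)\le e^\eta F_A(e^{-\eta}q)+\epsilon_F\qquad\text{and}\qquad G_{A'}(q)\le e^\eta G_A(e^{-\eta}q)+\epsilon_G/q,$$
*where*
$$\epsilon_F=\frac{CL^2\Lambda^4}{n\eta^2},\qquad\epsilon_G=\frac{CL^2\Lambda^3\ln(n|\mathcal X|)}{n\eta^2}.$$

Exchanging $A$ and $A'$ gives bounds in the other direction. Since a word is determined by its sequence of rules, $\ln|\mathcal X|=\tilde O(L)$.

The proof is in Appendix A. It reveals the training passwords one at a time and tracks, for each candidate $x$, the conditional chance that $x$ ends above the threshold. A training password has a small effect on $\ln p(x)$ for most candidates. We pay for these effects by sliding the threshold, separately for each $x$. The effect can be large when $x$ shares a rare rule with the training password, but Lemma 1 and a counting argument show that such candidates have little total weight. We pay for them by raising the conditional chances to a power slightly different from one.

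### 4.3. Optimality of the Error Terms

**Theorem 5.** *There are constants $c,\eta_0,m_0>0$ such that the following hold for both the unsmoothed bigram model and the unsmoothed PCFG.*

*(a) Let $m\ge m_0$, $\eta\in(0,1]$ and $\mu=m^2/(n\eta^2)\le1/2$. There are $\mathcal X,\mathcal P,q$ with $L=2m+1$ such that $F_{A'}(q)\ge F_A(e^{-\eta}q)+\mu/2$ with probability at least $c$.*

*(b) Let $\eta\le\eta_0$ and $q=1/(n\eta^2)\le1/4$. There are $\mathcal X,\mathcal P$ with $L=3$ such that $G_{A'}(q)=2$ and $G_A(e^{-\eta}q)=1$ with probability at least $c$.*

The proof is in Appendix B. Fix $\delta<c$ and use $e^\eta\le1+2\eta$. Part (a) shows that Theorem 4 needs $\epsilon_F\ge m^2/(4n\eta^2)$ whenever
$$m\sqrt{2/n}\le\eta\le\tfrac12(m^2/n)^{1/3}.$$
Part (b) shows that it needs $\epsilon_G=\Omega(1/(n\eta^2))$.

**The Cube-Root Law.** Consider the least $\eta$ such that $F_{A'}(q)\le F_A(e^{-\eta}q)+\eta$ holds with probability $1-\delta$ for every model, distribution and fixed $q$. For large $L$ and $n\ge512L^2$, this value is $\tilde\Theta((L^2/n)^{1/3})$. The upper bound is Theorem 4 applied with $\eta/4$. The lower bound is part (a) with $\eta=\frac12(m^2/n)^{1/3}$, for which $\mu/2=4\eta$.

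## 5. Theoretical Bounds on the Attacker's Guessing Curve

### 5.1. Transferring a Confidence Band

Fix mesh points $q_1,\dots,q_\ell\in(0,1/e]$. Suppose that, except with probability $\delta_0$, the defender has bounds $G^-\le G_A\le G^+$ and $F^-\le F_A\le F^+$ at all the points $e^{\pm\eta}q_i$. The methods of [1] provide such bounds from model samples and a test set.

**Corollary 6.** *Under the assumptions of Theorem 4, with probability at least $1-\delta_0-2\ell\delta$, the following hold for all $i$ and all $B$:*
$$B\ge e^\eta G^+(e^{-\eta}q_i)+\epsilon_G/q_i\ \Longrightarrow\ \lambda_{A',B}\ge e^{-\eta}\big(F^-(e^\eta q_i)-\epsilon_F\big),$$
$$B\le e^{-\eta}\big(G^-(e^\eta q_i)-\epsilon_G/q_i\big)\ \Longrightarrow\ \lambda_{A',B}\le e^\eta F^+(e^{-\eta}q_i)+\epsilon_F .$$

*Proof.* Apply Theorem 4 at $q_i$, and again at $e^\eta q_i$ with $A$ and $A'$ exchanged. This bounds $G_{A'}(q_i)$ and $F_{A'}(q_i)$ from both sides. Now use (1) and a union bound. ∎

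**How Many Samples Are Useful?** Let $\hat G$ be the regular Monte Carlo estimate of $G_A$ from $k$ samples. Then $q\hat G(q)$ is an average of $k$ independent variables in $[0,1]$ with mean $qG_A(q)$. By Bernstein's inequality, with probability $1-\delta$ each of $\hat G(q)$ and $G_A(q)$ is at most $e^\eta$ times the other plus $O(\ln(1/\delta)/(k\eta q))$. For $k=n$ this term is $O(\epsilon_G/q)$.

Taking $\eta=1$, blackbox sampling thus certifies an upper bound on $G_{A'}(q)$ of size
$$O(G_A(q/e))+\tilde O(L^3/(nq)).$$
In the setting of Theorem 1, no method can push the second term below $1/(nq)$.

### 5.2. Password Composition Policies

Let $\mathbb C\subseteq\mathcal X$ be a policy. Theorem 4 remains true if $G$ and $F$ count only passwords in $\mathbb C$. To see this, set the weights $\rho$ in Appendix A to zero outside $\mathbb C$, which preserves all the upper bounds used there. If users follow $\mathcal P$ conditioned on $\mathbb C$, Corollary 6 therefore applies to the generic-filtered attacker of [1], with $\epsilon_F$ replaced by $\epsilon_F/\mathcal P(\mathbb C)$.

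## 6. The Effect of Smoothing

**Additive Smoothing.** In a Markov model over an alphabet $\Sigma$, each context has $|\Sigma|+1$ rules. It appears on the right side of at most $|\Sigma|+1$ rules. So adding the same pseudo-count to every rule is balanced. In the PCFG, arbitrary pseudo-counts on the segment rules are balanced, since those rules produce no nonterminals. Theorems 3 and 4 and Corollary 6 hold unchanged in both cases.

**Interpolation.** Fix $\alpha\in(0,1)$. After a context seen in training, the *interpolated bigram model* uses the relative frequencies with weight $1-\alpha$ and the uniform distribution with weight $\alpha$. After an unseen context it is uniform. This model can send much more mass to a context than the training data did, so Lemma 1 fails.

**Theorem 7.** *For every $\alpha\in(0,1)$ and integer $h\ge1$ there are $\Sigma$, $m$ and $q>0$ with the following property. Let $\mathcal X=\Sigma^{2m}$. For every sufficiently large $n$ there is a distribution on $\mathcal X$ for which, with probability at least $1/40$, the interpolated bigram model satisfies*
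$$G_A(q/e)=0,\qquad G_{A'}(q)\ge2^h,\qquad\lambda_{A,1}\ge0.98,\qquad\lambda_{A',2^h}\le1/n .$$

The proof is in Appendix C. Here $q$, $L$ and $\mathcal X$ do not depend on $n$. Hence no version of Theorem 4 with $\epsilon_G\to0$ holds for this model.

## 7. Conclusion

For Markov models and PCFGs trained by counting, confidence bounds on the defender's model extend to an independently trained attacker, whatever the number of parameters. The price is a shift in the threshold and an additive term of order $1/(nq)$, up to factors polynomial in $L$ and logarithms. Both are unavoidable in general. It remains open to determine the exact dependence of $\epsilon_G$ on $L$, and to treat backoff and neural models.

## Appendix A. Complete Proof of Theorem 4

Put
$$\tau=\frac{\eta}{20\Lambda}\le\frac1{20},\qquad T_0=\frac{4L}\tau,\qquad\zeta=e^{-10\Lambda}=\Big(\frac{\delta}{nL}\Big)^{10}.$$
Note that $e^{-1/(2\tau)}\le e^{-\eta/(2\tau)}=\zeta$.

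### A.1. Step 1: Pairing the Training Sets

Draw $2n$ independent passwords $z_i^+,z_i^-$ ($1\le i\le n$) from $\mathcal P$, and a uniform $s\in\{\pm1\}^n$. Let $A_s=(z_i^{s_i})_i$. The pair $(A_s,A_{-s})$ has the law of $(A,A')$. Define
$$t_{ij}=c_j(z_i^+)+c_j(z_i^-),\qquad T_j=a_j+\sum_it_{ij},\qquad\beta_i(x)=\sum_j\frac{c_j(x)\,t_{ij}}{\max(T_j,T_0)} .$$
These quantities do not depend on $s$. They satisfy
$$\textstyle\sum_jt_{ij}\le4L,\qquad\sum_i\beta_i(x)\le2L,\qquad N_j(A_s)\le T_j .$$
Call $s$ *regular* if $N_j(A_s)\ge T_j/4$ whenever $T_j\ge T_0$.

**Lemma 3.** *Fix the $2n$ passwords. Then $s$ is irregular with probability at most $4nL\zeta$. Suppose that $\beta_i(x)<1/T_0$, and that $s^+,s^-$ are regular and differ only in coordinate $i$. Then $p_{A_{s^+}}(x)$ and $p_{A_{s^-}}(x)$ are either both zero or within a factor $e^{4\beta_i(x)}$ of each other.*

*Proof.* Let $\Delta_{ij}=c_j(z_i^+)-c_j(z_i^-)$. Then $N_j(A_s)\ge T_j/2+\frac12\sum_is_i\Delta_{ij}$ and $\sum_i\Delta_{ij}^2\le LT_j$. By Hoeffding's inequality, $N_j(A_s)<T_j/4$ has probability at most $e^{-T_j/(8L)}$, which is at most $\zeta$ when $T_j\ge T_0$. At most $4nL$ features occur in the $2n$ passwords, and all other features have $N_j=T_j$. A union bound gives the first claim.

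For the second claim, only features with $c_j(x)t_{ij}>0$ can change $p(x)$. Each of them has $T_j>T_0$, because $\beta_i(x)<1/T_0$. By regularity, $\ln N_j$ changes by at most $4t_{ij}/T_j$. Sum these changes with multiplicities $c_j(x)$. ∎

### A.2. Step 2: Softening the Threshold

Let $\psi(u)=1/(1+e^{-u})$, with $\psi(-\infty)=0$. We have $\psi'\le\psi$ and $|\psi''|\le\psi'$. In particular, $\psi'$ changes by a factor at most $e$ on any interval of length one. For $\omega\in(0,1/3]$ and $q_0=e^{-\eta/2}q$, define
$$f(x,s,\theta)=\omega+(1-\omega)\,\psi\Big(\theta+\frac1\tau\ln\frac{p_{A_s}(x)}{q_0}\Big)\in[\omega,1].$$
Write $\dot f=\partial f/\partial\theta$, so that $0\le\dot f\le f$.

Given weights $\rho\ge0$ on $\mathcal X$, put $X(s,\theta)=\sum_x\rho(x)f(x,s,\theta)$. Call $(\rho,\omega)$ *admissible* if, for all $s$ and $j$,
$$X(s,2)\le4\qquad\text{and}\qquad\sum_x\rho(x)f(x,s,2)c_j(x)\le\frac{4\max(T_j,T_0)}n .\tag{3}$$

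**Lemma 4.** *The choice $\rho\equiv q$, $\omega=1/(n|\mathcal X|)$ is always admissible. The choice $\rho=\mathcal P$, $\omega=1/n$ is admissible except with probability $\delta/10$ over the $2n$ passwords.*

*Proof.* We have $\psi(u)\le\min(1,e^u)\le e^{\tau u}$. For the first choice this gives
$$qf(x,s,2)\le\omega+e^{2\tau+\eta/2}p_{A_s}(x)\le\omega+2p_{A_s}(x).$$
By Lemma 1, the two sums in (3) are at most $1/n+2$ and $(L+2T_j)/n$, respectively.

For the second choice, let $\bar c_j=\mathbb E_{y\leftarrow\mathcal P}\,c_j(y)$. Since $f\le1$, it is enough to have $n\bar c_j\le4\max(T_j,T_0)$ for all $j$. Because $\sum_j\bar c_j\le2L$, at most $n$ features have $n\bar c_j>4T_0$. For each of them, $T_j-a_j$ is a sum of independent variables in $[0,L]$ with total mean $2n\bar c_j$. Chernoff's bound gives $\Pr[T_j<n\bar c_j]\le e^{-n\bar c_j/(4L)}\le\zeta$. Finally, $n\zeta\le\delta/10$. ∎

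### A.3. Step 3: The Supermartingale

**Lemma 5.** *Fix the $2n$ passwords and an admissible $(\rho,\omega)$. Put*
$$\gamma=\frac\tau{\ln(1/\omega)},\qquad\kappa=\frac{2n\tau\gamma}{(212L)^2},\qquad\epsilon'=\frac{\ln(10/\delta)}\kappa+\frac{640}n,\qquad\bar X=\mathbb E_sX(s,1).$$
*Each of the following holds with probability at least $1-\delta/5$ over $s$:*
$$X(s,0)\le e^\tau\bar X+\epsilon',\qquad X(s,2)\ge e^{-\tau}\bar X-\epsilon'.$$

*Proof.* Fix a direction $\sigma\in\{\pm1\}$ and let $\varphi(u)=u^{1-\sigma\gamma}$. Since $\gamma\le\tau\le1/20$ and $\omega^{-\gamma}=e^\tau$, on $[\omega,1]$ we have
$$e^{-\tau}\le\varphi(u)/u\le e^\tau,\qquad\tfrac12\le\varphi'(u)\le2,\qquad-\sigma\varphi''(u)\ge\frac\gamma{2u}.\tag{4}$$
Let $\mathbb E_i$ denote expectation given $s_1,\dots,s_i$. Define
$$\theta_i(x)=1-\frac\sigma{2L}\sum_{l\le i}\beta_l(x)\in[0,2],\qquad Y_i=\sum_x\rho(x)\,\varphi\big(\mathbb E_if(x,s,\theta_i(x))\big).$$

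Fix $i$ and $s_1,\dots,s_{i-1}$. We suppress the argument $x$ from now on. Let $u\pm d$ be the conditional mean of $f(x,s,\theta_i)$ given $s_i=\pm1$, and let $\dot u=\mathbb E_{i-1}\dot f(x,s,\theta_i)$. Then $|d|\le u$ and $\dot u\le u$. We can write $Y_i=\bar Y+s_iZ$, where
$$\bar Y=\sum_x\rho\,\frac{\varphi(u+d)+\varphi(u-d)}2\qquad\text{and}\qquad|Z|\le2\sum_x\rho|d| .$$

**The Drift.** Let $u^*=\mathbb E_{i-1}f(x,s,\theta_{i-1})$. We have $\theta_{i-1}=\theta_i+\sigma\beta_i/(2L)$ and $\beta_i/(2L)\le1$. Hence $\sigma(u^*-u)\ge\beta_i\dot u/(2eL)$, and (4) gives
$$\sigma\big(\varphi(u^*)-\varphi(u)\big)\ge\frac{\beta_i\dot u}{12L}.$$
Taylor's theorem, (4) and $u+|d|\le2u$ give
$$\sigma\Big(\varphi(u)-\frac{\varphi(u+d)+\varphi(u-d)}2\Big)\ge\frac{\gamma d^2}{8u}.$$
Adding these two inequalities and summing over $x$, we obtain
$$\sigma(Y_{i-1}-\bar Y)\ge\Delta:=\sum_x\rho\Big(\frac{\beta_i\dot u}{12L}+\frac{\gamma d^2}{8u}\Big).\tag{5}$$

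**The Fluctuation.** Since $f$ increases in $\theta$, admissibility and $\sum_jt_{ij}\le4L$ give
$$\textstyle\sum_x\rho\,u\,\beta_i\le16L/n.\tag{6}$$

Call $x$ *exposed* if $\beta_i(x)\ge1/T_0$. By (6), the sum of $\rho u$ over exposed $x$ is at most $16LT_0/n=64L^2/(n\tau)$. The Cauchy–Schwarz inequality gives
$$\sum_{x\text{ exposed}}\rho|d|\le\sqrt{\frac{8\Delta}\gamma\cdot\frac{64L^2}{n\tau}} .\tag{7}$$

For the other $x$, let $s^\pm$ have $i$th coordinate $\pm1$ and share the same random later coordinates. Then $d=\frac12\mathbb E[f(x,s^+,\theta_i)-f(x,s^-,\theta_i)]$. Suppose that both $s^+$ and $s^-$ are regular. By Lemma 3, the arguments of $\psi$ are both $-\infty$ or differ by at most $4\beta_i/\tau\le1$. Therefore
$$|f(x,s^+,\theta_i)-f(x,s^-,\theta_i)|\le\frac{4e\beta_i}\tau\cdot\frac{\dot f(x,s^+,\theta_i)+\dot f(x,s^-,\theta_i)}2 .$$
This case contributes at most $6\beta_i\dot u/\tau$ to $|d|$.

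Let $\pi_i$ be the probability that $s$ is irregular given $s_1,\dots,s_{i-1}$. With probability at most $2\pi_i$, one of $s^\pm$ is irregular. By (3), this case contributes at most $8\pi_i$ to $\sum_x\rho|d|$.

The sum $\sum_x\rho\beta_i\dot u$ is at most $12L\Delta$ by (5) and at most $16L/n$ by (6). It is therefore at most the geometric mean of these two bounds, and so
$$\sum_{x\text{ not exposed}}\rho|d|\le\frac6\tau\sqrt{\frac{192L^2\Delta}n}+8\pi_i .\tag{8}$$
Combining (7) and (8), and using $\gamma\le\tau$ and $\sqrt{512}+6\sqrt{192}<106$, gives
$$|Z|\le212L\sqrt{\frac\Delta{n\tau\gamma}}+16\pi_i,\qquad\text{that is,}\qquad\kappa|Z|\le\sqrt{2\kappa\Delta}+16\kappa\pi_i .$$

**The Tail Bound.** For $a,b\ge0$ we have $\cosh(a+b)\le e^{a^2/2+b}$. Together with (5), this gives
$$\mathbb E_{i-1}e^{\sigma\kappa(Y_i-Y_{i-1})}\le e^{-\kappa\Delta}\cosh(\kappa Z)\le e^{16\kappa\pi_i}.$$
Thus $\exp\big(\sigma\kappa(Y_i-Y_0)-16\kappa\sum_{l\le i}\pi_l\big)$ is a supermartingale that starts at one. Lemma 3 also gives $\mathbb E\sum_l\pi_l\le4n^2L\zeta$. Apply Markov's inequality to both quantities, each with failure probability $\delta/10$. With probability at least $1-\delta/5$,
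$$\sigma(Y_n-Y_0)\le\frac{\ln(10/\delta)}\kappa+\frac{640n^2L\zeta}\delta\le\epsilon' .$$

For $\sigma=1$ we have $\varphi(u)\ge u$ and $\theta_n\ge0$, so $Y_n\ge X(s,0)$, while $Y_0\le e^\tau\bar X$ by (4). For $\sigma=-1$ we have $\varphi(u)\le u$ and $\theta_n\le2$, so $Y_n\le X(s,2)$, while $Y_0\ge e^{-\tau}\bar X$. These are the two claims. ∎

### A.4. Step 4: Returning to Hard Thresholds

Apply the first bound of Lemma 5 to $-s$ and the second to $s$, for both choices in Lemma 4. Except with probability $4\delta/5+\delta/10<\delta$, both choices satisfy
$$X(-s,0)\le e^{2\tau}X(s,2)+3\epsilon'.\tag{9}$$
Let $H_s(t)=\sum_x\rho(x)\mathbf 1[p_{A_s}(x)\ge t]$. For the two choices of $\rho$, this equals $qG_{A_s}(t)$ and $F_{A_s}(t)$, respectively.

If $p_{A_{-s}}(x)\ge q$, then $f(x,-s,0)\ge\psi(\eta/(2\tau))=1/(1+\zeta)$. Since $X(-s,0)\le4$, we get
$$H_{-s}(q)\le X(-s,0)+4\zeta .$$
If $p=p_{A_s}(x)<e^{-\eta}q$, then
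$$f(x,s,2)\le\omega+e^2(p/q_0)^{1/\tau}\le\omega+e^3\zeta\,p/q .$$
For both choices, $\omega\sum_x\rho\le1/n$, and the sum of $\rho p/q$ over these $x$ is at most one. Hence
$$X(s,2)\le H_s(e^{-\eta}q)+1/n+e^3\zeta .$$
Substituting into (9) and using $2\tau\le\eta$ gives
$$H_{-s}(q)\le e^\eta H_s(e^{-\eta}q)+O(\epsilon'),\qquad\epsilon'=O\Big(\frac{L^2\Lambda^3\ln(1/\omega)}{n\eta^2}\Big).$$
The two values of $\omega$ give $\epsilon_G$ and $\epsilon_F$. ∎

## Appendix B. Complete Proof of Theorem 5

**(a)** Take a family $y$ of size $m$ and one password $z$ from a second family of size one. Give $y(0^m)$, $y(1^m)$ and $z$ masses $3\mu/4$, $\mu/4$ and $1-\mu$. Put $\nu=n\mu=m^2/\eta^2$ and $q=\mu(3/4)^m$. By (2), a list with counts $n_0,n_1$ assigns $y(0^m)$ probability
$$\frac{n_0}n\Big(\frac{n_0}{n_0+n_1}\Big)^{m-1}.$$
This expression increases in $n_0$, decreases in $n_1$, and equals $q$ at $(3\nu/4,\nu/4)$.

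Suppose that $A'$ has $n_0\ge3\nu/4$, $n_1\le\nu/4$ and $n_0+n_1\le3n/4$. Then $y(0^m)$ and $z$ both have probability at least $q$, so $F_{A'}(q)\ge1-\mu/4$.

Suppose that $A$ has $n_0\le3\nu/4$ and $n_1\ge\nu/4+4\sqrt\nu$. For $m\ge4$ we then have
$$p_A(y(0^m))\le q(1+4\eta/m)^{-(m-1)}<e^{-\eta}q,$$
so $F_A(e^{-\eta}q)\le1-3\mu/4$.

It remains to show that both events have constant probability. The covariance matrix of $(n_0,n_1)/\sqrt\nu$ has eigenvalues in $[1/8,1]$. The third absolute moments of its centered summands add up to $O(\nu^{-1/2})=O(1/m)$. By the multivariate Berry–Esseen theorem [15], the probability of any convex set is within $O(1/m)$ of its Gaussian value. Each of the two quadrants above has Gaussian probability bounded below by an absolute constant. The condition $n_0+n_1\le3n/4$ fails with probability $O(1/n)=O(1/m^2)$ by Chebyshev's inequality. Choosing $m_0$ large and using the independence of $A$ and $A'$ proves (a).

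**(b)** Let $\mathcal X$ consist of two passwords from different families of size one, with masses $q$ and $1-q$. By (2), the model assigns each password its frequency. The count of the rarer password is binomial with mean $\eta^{-2}$ and standard deviation between $1/(2\eta)$ and $1/\eta$.

For small $\eta_0$, the Berry–Esseen theorem shows that with constant probability this count is at least $\eta^{-2}$ in $A'$ and below $\eta^{-2}-\eta^{-1}\le e^{-\eta}\eta^{-2}$ in $A$. The other password has frequency at least $q$ in both lists, except with probability $O(1/n)=O(\eta_0^2)$. ∎

## Appendix C. Complete Proof of Theorem 7

**The Distribution:** Take $m$ large in terms of $\alpha$ and $h$, and let $|\Sigma|+1=\lceil0.99^{-2m/3}\rceil$. Then $\Sigma$ has room for two bigram families $y$ and $z$ of size $m$. Give mass $0.99$ to $y(0^m)$ and $0.01$ to $y(1^m)$, and then plant $z(0^m)$ and $z(1^h0^{m-h})$. Condition on $\mathsf E$. As $n\to\infty$, the share of $y(0^m)$ among the $y$-entries of each list tends to $0.99$ in probability. So the estimates below hold with overall probability at least $1/40$ for all large $n$.

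Every string in $\mathcal X$ has $2m+1$ transitions. Define the *weight* of a transition as its probability divided by $1-\alpha$, and the weight of a string as the product of its transition weights. Weights and probabilities order $\mathcal X$ in the same way. Put
$$\xi=\frac1{(1-\alpha)(|\Sigma|+1)}=\Theta(0.99^{2m/3}),$$
so that $m\xi\to0$ as $m\to\infty$. A transition seen in training has weight equal to its relative frequency plus $\alpha\xi$. An unseen transition has weight at most $\xi$. It follows that every $y(w)$ has weight at most $2\cdot0.99^m$ in both models.

**The Defender's Model:** The password $y(0^m)$ has weight at least $0.99^m/2$ and is heavier than every other $y(w)$. Now consider a string in $\mathcal X$ with at most one unseen transition. Each of its letters is joined to the start or to the end by seen transitions. Each letter therefore occupies the same position as it does in the family $y$, so the string belongs to that family.

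All remaining strings have weight at most $\xi^2(1+\xi)^{2m}=O(0.99^{4m/3})$. Hence $y(0^m)$ is the first guess, and $\lambda_{A,1}\ge0.98$.

**The Attacker's Model:** Consider the $2^h$ strings $z(w0^{m-h})$ with $w\in\{0,1\}^h$. The first transition of each has weight at least $\alpha\xi$. Exactly $h$ later transitions have relative frequency $1/2$, and the rest have relative frequency one. So each string has weight at least $\alpha\xi2^{-h}$, which exceeds $2e\cdot0.99^m$ for large $m$.

Set $q=(1-\alpha)^{2m+1}\alpha\xi2^{-h}$. Then $G_{A'}(q)\ge2^h$ and $G_A(q/e)=0$. Moreover, the attacker's first $2^h$ guesses all precede the family $y$, so $\lambda_{A',2^h}\le1/n$. ∎
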